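# A $T^{5/3}$ Sample Threshold for Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier often has to follow a drifting distribution without new labels. Kumar, Ma, and Liang showed that self-training does so with zero error when every domain is separable with a margin and unlabeled data is unlimited. Their finite-sample guarantee, however, needs a sample size exponential in the number of domains $T$. We determine, up to logarithmic factors, the best error that any algorithm can guarantee in this setting. With $n$ unlabeled examples per domain in high dimension, it is $\sqrt{T/n}+Tn^{-3/5}$. The error can be driven to zero when $n\ge T^{5/3+\varepsilon}$, and no algorithm asymptotically beats random guessing when $n\le T^{5/3-\varepsilon}$. The lower bound comes from a construction that transports labeled mass while hiding its route behind a parity.

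## 1 Introduction

Sensors age and recording conditions change, but labels are often collected only once. In gradual domain adaptation, a learner has labels for a source domain and must carry them to a distant target through $T$ slowly changing domains. It sees $n$ unlabeled examples from each. A basic question is how large $n$ has to be.

Kumar, Ma, and Liang [1] gave the first theory for this problem. In their margin setting, each domain has a good linear classifier, each class moves by less than the margin per step, and the inputs have a bounded second moment. For separable classes and infinite data, gradual self-training makes no errors. For finite data their bound is $e^{O(T)}/\sqrt n$. Later analyses, under different assumptions, have a sampling term $T/\sqrt n$ [2, 3]. These results do not say how much data is necessary.

We show that *for separable data in the margin setting, about $T^{5/3}$ unlabeled examples per domain are necessary and sufficient*.

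To see where the exponent comes from, take the margin, the shift and the second moment to be constants. On points of norm $L$, large-margin classifiers have about $L^2$ degrees of freedom. The learner may therefore lose track of mass $L^2/n$ at every step. On the other hand, only mass $1/L^2$ can be at that distance at one time, and replacing it with new mass takes about $L$ steps. The loss per step is then at most $1/L^3$. The two limits meet at $L=n^{1/5}$, where the loss per step is $n^{-3/5}$.

**Our results:** We first prove that fitting all the classifiers jointly achieves this rate (Theorem 3.1). Our main result is that no algorithm does better by more than logarithmic factors (Theorem 3.2). The two bounds match in the number of domains, the sample size, the dimension, the margin, the second moment, and the shift size, as long as the shift is bounded away from the margin.

The lower bound holds even if the learner knows the labeled source distribution, stores every example, and has unlimited computation. It must keep a single bit secret while the learner watches many examples whose labels depend on that bit. We achieve this with an explicit motion of mass around a square (Lemma 3.4).

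## 2 Setup

**Domains:** Let $P_0,\dots,P_T$ be distributions on $\mathbb R^d\times\{-1,1\}$. The learner is given $P_0$ and, for each $1\le t\le T$, a set of $n$ unlabeled examples from $P_t$. All examples are independent. It outputs a classifier $\hat y:\mathbb R^d\to\{-1,1\}$, which need not be linear. The error is $\mathrm{Err}(\hat y,P_T)=P_T(\hat y(X)\ne Y)$.

**Models:** Let $\Theta=\{x\mapsto w^\top x+b:\|w\|\le1\}$, where all norms are Euclidean. In [1] the constraint is $\|w\|\le R$. Rescaling the inputs reduces that case to ours, with $\rho R$ and $BR$ in place of the parameters $\rho$ and $B$ below.

**Distance:** For measures $\mu,\nu$ of equal mass, $W_\infty(\mu,\nu)$ is the smallest $r$ for which some coupling has $\|X-X'\|\le r$ almost everywhere. The Monge form used in [1] allows only couplings given by maps. Our results hold for both forms.

Throughout, $c$ and $C$ are positive absolute constants.

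## 3 Theory for the separable setting

We state matching upper and lower bounds, describe the construction behind the lower bound, and then examine what determines the exponent. Full proofs appear in Appendix A.

### 3.1 Assumptions

We use the four assumptions of [1], with their separation parameter $\alpha^*$ set to zero.

**Separation:** For each $t$, some $f_t^*\in\Theta$ has $Yf_t^*(X)\ge1$ almost surely under $P_t$.

**Gradual shift:** For a given $\rho\in(0,1)$ and all $t,y$, we have $W_\infty\big(P_t(\cdot\mid Y=y),P_{t+1}(\cdot\mid Y=y)\big)\le\rho$.

**No label shift:** $P_t(Y=1)$ does not depend on $t$.

**Bounded data:** $\mathbb E_{P_t}\|X\|^2\le B^2$ for all $t$.

The minimax error is
$$\mathcal M=\inf_{\text{algorithms}}\ \sup_{P_0,\dots,P_T}\ \mathbb E\,\mathrm{Err}(\hat y,P_T),$$
where algorithms may be randomized and the supremum is over sequences satisfying the assumptions.

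Let $\tau=T\rho$ be the length of the path, and let $N=n/\rho$ be the number of examples per unit length. We assume throughout that $d\ge3$, $B\ge5$ and $\tau\ge6$. Define
$$D=\max\Big\{B\sqrt{N/\tau},\ (B^2N)^{2/5}\Big\}.$$
The rate is
$$\Psi=\frac{\tau}{N}\min\{d,D\}=\min\left\{\frac{\tau d}{N},\ \max\left\{B\sqrt{\frac{\tau}{N}},\ \frac{\tau B^{4/5}}{N^{3/5}}\right\}\right\}.$$

### 3.2 Joint fitting achieves the rate

Set $\eta=(1-\rho)/9$ and $h=\lceil\eta/\rho\rceil$, so that $h\le T$. Split $\{1,\dots,T\}$ into consecutive windows $I_1,\dots,I_V$, each containing between $h$ and $2h-1$ times. Let $f_0\in\Theta$ separate $P_0$ with margin 1. The estimator finds any $f_1,\dots,f_V\in\Theta$ such that
$$|f_j(x)|\ge1-2\eta\quad\text{and}\quad f_j(x)f_{j-1}(x)\ge0\qquad\text{for every example $x$ from window $I_j$.}\tag{1}$$
It outputs $\mathrm{sign}(f_V)$. As in self-training, each model agrees with the pseudolabels of its predecessor. Here, though, later data can force an earlier model to be revised.

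**Theorem 3.1.** *The constraints (1) are almost surely feasible, and the resulting estimator shows that*
$$\mathcal M\le \frac{C}{(1-\rho)^4}\,\Psi\log(2N).$$

The proof follows one test point through all the domains. Its predicted label can go wrong only if it violates a relaxed version of (1) in some window. Inside a ball of radius $L$, uniform convergence makes this unlikely. A point that leaves the ball must spend a long time far from the origin, which the second moment makes unlikely.

This is a statistical guarantee. The constraints (1) are not convex, and we do not claim an efficient algorithm.

### 3.3 Too few examples: every algorithm fails

**Theorem 3.2.** *The minimax error satisfies*
$$\mathcal M\ge c\,\min\left\{1,\ \frac{\Psi}{\log^6(2N)}\right\}.$$

The same lower bound applies to the ramp loss, which dominates the error. It also applies for every $\alpha^*\ge0$, since the hard instances are separable. For long paths there is a sharp transition between perfect adaptation and chance.

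**Corollary 3.3.** *Fix $B$ and $\rho$. Let $d\ge T$ and $n=\lceil T^\kappa\rceil$ with $\kappa>0$. As $T\to\infty$, we have $\mathcal M\to0$ if $\kappa>5/3$, and $\mathcal M\to1/2$ if $\kappa<5/3$.*

We now explain the construction. It is convenient to work in continuous time and to sample domain $t$ at time $t\rho$. A *motion* is a family of pairs $\nu_u=(\nu_u^+,\nu_u^-)$ of finite measures, one for each label, with constant total masses and
$$W_\infty(\nu_u^y,\nu_{u'}^y)\le|u-u'|.$$
Particles that keep their labels and travel at speed at most 1 define a motion. Motions can be added, multiplied by positive constants, concatenated and reversed. The learner samples from the unlabeled measure $\bar\nu_u=\nu_u^++\nu_u^-$.

Consider a square $Q=[-K,K]^2$. Call the corners $\pm(K,K)$ *inlets* and the corners $\pm(K,-K)$ *outlets*. A secret $\sigma\in\{1,2\}$ gives each corner $z$ the label $\mathrm{sign}(z_\sigma)$. The inlet labels are the same for both values of $\sigma$, while the outlet labels flip.

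We want to move mass from the inlets to the outlets. Simply carrying it along the sides would reveal $\sigma$ as soon as one example was seen in transit. The next lemma gives a *pump* that conceals the route.

**Lemma 3.4 (Pump).** *Let $k\ge1$, $K=3(k+1)$ and $\Lambda=100k^3$. For $\xi\in\{0,1\}^k$, let $\sigma\in\{1,2\}$ have the parity of $\sum_i\xi_i$. There are motions $\nu^\xi$ in $Q$, on the time interval $[0,\Lambda]$, with the following properties.*

*(a) At times $0$ and $\Lambda$, all mass is at the corners and has label $\mathrm{sign}(z_\sigma)$. Each inlet starts with mass 2 and ends with mass 1. Each outlet starts with mass 1 and ends with mass 2.*

*(b) At each time there is a threshold $\beta$ with $|\beta|\le K-3$ such that all mass with label $y$ satisfies $y(z_\sigma-\beta)\ge3$.*

*(c) For each $u$, the map $\xi\mapsto\bar\nu_u^\xi$ is a polynomial of degree at most 2 whose coefficients are finite signed measures.*

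By (c), fewer than $k/2$ examples from a run of the pump with random bits say nothing about $\sigma$.

The pump places an empty gap at position $\ell=\sum_i\xi_i$ on every side of the square. It then fills position $i$ with density proportional to
$$(i-\ell)^2+\mathbf 1[i\text{ even}]\ \text{ on horizontal sides},\qquad (i-\ell)^2+\mathbf 1[i\text{ odd}]\ \text{ on vertical sides}.$$
Both profiles are quadratic in $\xi$, and exactly one has a zero. The separator passes through that zero. Mass flows steadily along the other two sides, and a steady flow leaves their density unchanged.

To obtain Theorem 3.2 we take $k$ of order $\log N$ and run $m$ pumps in parallel, with fresh bits for every run. By (b), the pumps share a normal direction and differ only in their thresholds. One linear model can supply all $m$ thresholds if the pumps sit at distance about $\sqrt m$ from the origin in orthogonal directions. To keep the second moment small, we store mass near the origin, bring it out to be pumped, and then bring it back.

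### 3.4 What determines the exponent

For $\rho\le1/2$, the two theorems say that a small error $\varepsilon$ requires, up to logarithmic factors,
$$N\approx\min\left\{\frac{\tau d}{\varepsilon},\ \ \frac{B^2\tau}{\varepsilon^2}+B^{4/3}\Big(\frac{\tau}{\varepsilon}\Big)^{5/3}\right\}.$$

**Dimension:** In fixed dimension, the required sample size per domain is nearly linear in $T$. For constant $B$, $\rho$ and $\varepsilon$, the exponent $5/3$ takes over once $d$ reaches about $T^{2/3}$.

**Spacing of the domains:** Since $N=nT/\tau$, the rate depends on $n$, $T$ and $\rho$ only through the path length and the total number of examples. Dividing a fixed budget among more closely spaced domains leaves the rate unchanged.

**Tails:** The value $5/3$ reflects the use of a second moment in [1]. Each moment has its own threshold.

**Proposition 3.5.** *Fix $p\ge1$ and replace the bounded data assumption by $\mathbb E_{P_t}\|X\|^p\le B^p$. Then Corollary 3.3 holds with $(p+3)/(p+1)$ in place of $5/3$.*

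## 4 Related work

The closest work on **gradual domain adaptation** is Kumar, Ma, and Liang [1], whose model we use. Their exponential lower bound concerns self-training from an imperfect source model and does not constrain other algorithms. Wang, Li, and Zhao [2] and He et al. [3] give bounds of the form $\varepsilon_0+O(T\Delta+T/\sqrt n)+\tilde O(1/\sqrt{nT})$ for Lipschitz losses and inputs in the unit ball. Here $\varepsilon_0$ is the source loss and $\Delta$ is the average shift, so the term $T\Delta$ remains even with infinite data. Saberi et al. [4] remove error propagation for restricted families, and for Gaussian classes their sample size is logarithmic in $T$. Theorem 3.2 shows that a margin alone cannot give such a guarantee. We know of no earlier published matching finite-sample bounds for the margin setting.

Ben-David and Urner [5] prove lower bounds on the data needed for **one-step adaptation** under covariate shift. Work on **drift with labels** [6, 7] lets the learner correct itself using new labeled examples, which ours never receives.

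Several of our **techniques** have classical origins. The shifted squares $(i-\ell)^2$ come from Minsky and Papert's one-in-a-box theorem [8]. Hiding a bit from all low-order statistics is the idea behind bounded indistinguishability [9] and moment-matching lower bounds [10]. Our contribution is to realize these ideas by a motion that conserves labels and keeps a linear margin at all times. Lemma A.6 adapts the rare-point argument of [11]. The estimator is in the spirit of transductive SVMs [12] and compatibility-based semi-supervised learning [13]. Its analysis uses double sampling [14] and a covering bound of the type in [15].

## References

[1] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. ICML, 2020.

[2] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. ICML, 2022.

[3] Y. He, H. Wang, B. Li, H. Zhao. Gradual domain adaptation: Theory and algorithms. JMLR, 2024.

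[4] A. H. Saberi et al. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061, 2024.

[5] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. ALT, 2012.

[6] J. Dong, S. Zhou, B. Wang, H. Zhao. Algorithms and theory for supervised gradual domain adaptation. TMLR, 2022.

[7] M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[8] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[9] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[10] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[11] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

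[12] T. Joachims. Transductive inference for text classification using support vector machines. ICML, 1999.

[13] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. Journal of the ACM, 2010.

[14] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications, 1971.

[15] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[16] T. Champion, L. De Pascale, P. Juutinen. The $\infty$-Wasserstein distance: Local solutions and existence of optimal transport maps. SIAM Journal on Mathematical Analysis, 2008.

## A Proofs for Section 3

### A.1 The upper bound

**Restatement of Theorem 3.1.** *The constraints (1) are almost surely feasible, and $\mathcal M\le C(1-\rho)^{-4}\Psi\log(2N)$.*

The first lemma says that an intersection of two halfspaces that contains no example has little mass, once we shrink it slightly and restrict it to a ball.

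**Lemma A.1.** *Let $x_1,\dots,x_M\in\mathbb R^d$ be independent, and let $\mu$ be the average of their laws. Let $0<\eta\le1$ and $L\in[1,\infty]$. Define*
$$Z=\sup\ \mu\{x:\|x\|\le L,\ f(x)\ge\eta,\ g(x)\ge\eta\},$$
*where the supremum is over $f,g\in\Theta$ such that no $x_i$ has both $f(x_i)>0$ and $g(x_i)>0$. Then*
$$\mathbb EZ\le C\eta^{-2}\min\{d,L^2\}\frac{\log(2M)}{M}.$$

*Proof.* **Step 1 (Covering):** Fix a list of at most $2M$ points of norm at most $L$. We construct a family $\mathcal H$ of subsets of the list with
$$\log|\mathcal H|\le\Gamma:=C\eta^{-2}\min\{d,L^2\}\log(2M),$$
such that each $f\in\Theta$ has a set $H_f\in\mathcal H$ satisfying $\{f\ge\eta\}\subseteq H_f\subseteq\{f>0\}$ on the list.

If $d\le L^2$, take all subsets cut out by halfspaces. By Sauer's lemma there are at most $(2M+1)^{d+1}$ of them.

Otherwise, write $f(x)=w^\top x+b$ and start from $v=0$. While some listed point has $|(w-v)^\top x|>\eta/3$, update
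$$v\leftarrow v+\mathrm{sign}\big((w-v)^\top x\big)\frac{\eta x}{3L^2}.$$
Each update lowers $\|w-v\|^2$ by at least $\eta^2/(9L^2)$. So the process stops within $9L^2/\eta^2$ updates, at one of at most $(4M+1)^{9L^2/\eta^2}$ vectors. The set $H_f=\{x:v^\top x+b\ge\eta/2\}$ has the required inclusions. For each $v$, varying $b$ produces at most $2M+1$ sets.

**Step 2 (Double sampling):** Let $z\ge8/M$, and draw an independent copy $x_i'$ of each $x_i$. If $Z>z$, fix a witnessing pair $f,g$. The number of copies in $\{\|x\|\le L,\ f\ge\eta,\ g\ge\eta\}$ is a sum of independent indicators with mean above $Mz\ge8$. By Chebyshev's inequality, it is at least $Mz/2$ with probability at least $1/2$.

Apply Step 1 to the originals and copies that lie in the ball. On the event above, $H_f\cap H_g$ contains at least $Mz/2$ copies and no original.

Now condition on the unordered pairs $\{x_i,x_i'\}$, which determine $\mathcal H$. Independent fair coins decide which member of each pair is the original. A fixed set of at least $Mz/2$ points contains no original with probability at most $2^{-Mz/2}$. A union bound gives
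$$\Pr(Z>z)\le2e^{2\Gamma}2^{-Mz/2}.$$
Integrating over $z$ gives $\mathbb EZ\le C(\Gamma+1)/M$. ∎

The next lemma bounds the error without using any moment assumption.

**Lemma A.2.** *Assume separation, gradual shift and no label shift. Then (1) is almost surely feasible. For every $L\in[1,\infty]$, the estimator has expected error at most*
$$\frac{C}{(1-\rho)^4}\,\frac{\tau\min\{d,L^2\}\log(2N)}{N}+\Big(1+\frac{2\tau}{L}\Big)\max_tP_t\big(\|X\|>L/2\big).$$

*Proof.* Gluing the class-conditional couplings gives a label $Y$ and a trajectory $X_0,\dots,X_T$ with $(X_t,Y)\sim P_t$ and $\|X_{t+1}-X_t\|\le\rho$. Take these to be independent of the training data, and put $I_0=\{0\}$.

Two times in one window differ by at most $2h-2\le2\eta/\rho$. So the trajectory moves by at most $2\eta$ within a window. Between any two times in adjacent windows, it moves by at most $\rho+4\eta=1-5\eta$. Also $V\le\tau/\eta$, and each of $I_1,\dots,I_V$ has between $\eta N$ and $N$ examples.

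**Step 1 (Feasibility):** For $j\ge1$, choose $f_j=f_t^*$ for any $t\in I_j$. Models in $\Theta$ are 1-Lipschitz, so for all $t'\in I_j$, almost surely,
$$Yf_j(X_{t'})\ge1-2\eta,\qquad Yf_{j-1}(X_{t'})\ge5\eta.$$
Hence (1) holds.

**Step 2 (Following a point):** Now let $f_1,\dots,f_V$ be any solution of (1), and define
$$E_j=\{|f_j|<1-3\eta\}\cup\{f_j\ge\eta,\ f_{j-1}\le-\eta\}\cup\{f_j\le-\eta,\ f_{j-1}\ge\eta\}.$$
Let $t_j$ be uniform on $I_j$, independently of everything else. Suppose that $X_{t_j}\notin E_j$ for all $j\ge1$. We claim that $Yf_j(X_{t_j})\ge1-3\eta$ for all $j$.

The claim holds for $j=0$. If it holds for $j-1$, then $Yf_{j-1}(X_{t_j})\ge2\eta$. Since $X_{t_j}\notin E_j$, the value $f_j(X_{t_j})$ has magnitude at least $1-3\eta$ and has the same sign as $f_{j-1}(X_{t_j})$. This proves the claim. In particular $Yf_V(X_T)\ge1-5\eta>0$, so the prediction is correct.

**Step 3 (Inside the ball):** The law of $X_{t_j}$ is the average law of the examples in window $j$. By (1), each of the pairs
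$$(1-2\eta-f_j,\ 1-2\eta+f_j),\qquad(f_j,\,-f_{j-1}),\qquad(-f_j,\,f_{j-1})$$
is allowed in the supremum of Lemma A.1. Their three sets cover the part of $E_j$ in the ball. Therefore
$$\sum_{j=1}^V\Pr\big(X_{t_j}\in E_j,\ \|X_{t_j}\|\le L\big)\le\frac{\tau}{\eta}\cdot\frac{C\min\{d,L^2\}\log(2N)}{\eta^3N}.$$

**Step 4 (Leaving the ball):** For finite $L$, mark the times that are multiples of $\lfloor L/(2\rho)\rfloor+1$. At most $1+2\tau/L$ times are marked. If $\|X_t\|>L$ for some $t$, then the norm exceeds $L/2$ at the last marked time not after $t$. A union bound over marked times gives the second term. ∎

*Proof of Theorem 3.1.* If $d\le D$, apply Lemma A.2 with $L=\infty$. Otherwise take $L=\sqrt D$. By Markov's inequality, the second term is at most
$$\frac{4B^2}{D}+\frac{8\tau B^2}{D^{3/2}}\le\frac{12\tau D}{N},$$
because $D^2\ge B^2N/\tau$ and $D^{5/2}\ge B^2N$. The Monge form of the shift assumption implies the coupling form, so the bound holds for both. ∎

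### A.2 The pump

*Proof of Lemma 3.4.* A side of $Q$ has *type* $\theta\in\{1,2\}$ if the coordinate $z_\theta$ varies along it. We parametrize each side by that coordinate. Its *sites* are $\zeta_i=-K+6i$ for $0\le i\le k+1$. Site $0$ is its lower corner and site $k+1$ is its upper corner. Set
$$q=k^2+1,\qquad\epsilon=\frac1{2(k+1)q},\qquad\ell_r=\xi_1+\dots+\xi_r,\qquad\ell=\ell_k.$$
A *packet* is a point mass of size $q\epsilon$.

Start from the configuration in (a). All particles keep their labels and move at speed at most 1. Phases 1 to 3 run on all four sides simultaneously.

**Phase 1 (Load):** This phase has $k$ moves, each of duration 6. In each move, the upper corner releases a packet and all packets on the side go down one site. At the end, each of the sites $1,\dots,k$ holds one packet.

**Phase 2 (Shift):** This phase also has $k$ moves of duration 6. If $\xi_r=0$, nothing happens in move $r$. If $\xi_r=1$, the lower corner releases a packet, all $k+1$ packets go up one site at unit speed, and the upper corner absorbs the top packet. After move $r$, the packets at sites $1,\dots,\ell_r$ came from the lower corner, and those at sites $\ell_r+1,\dots,k$ came from the upper corner. Since $\ell_{r-1}<k$, each absorbed packet returns to the corner it came from.

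**Phase 3 (Spread):** On a side of type $\theta$, define for $0\le i\le k$
$$c_i=(i-\ell)^2+\mathbf 1[\,i\not\equiv\theta\ (\mathrm{mod}\ 2)\,].$$
Note that $0\le c_i\le q$. Take mass $c_i\epsilon$ from site $i$ and stretch it, so that at time $u\in[0,6]$ of this phase it is uniform on $[\zeta_i,\zeta_i+u]$.

During these three phases, a side never borrows more than $(k+1)q\epsilon=1/2$ from either of its corners. So the phases need only one unit of mass from each corner. The second unit at each inlet stays idle.

**Phase 4 (Flow):** Consider the two sides of type $\theta\ne\sigma$. There $\ell\not\equiv\theta$, so $c_i\ge1$ for every $i$. Each of these sides therefore carries a uniform layer of density $\epsilon/6$ along its whole length. Each joins an inlet to an outlet with the same label, and together they cover all four corners.

Slide these layers toward the outlets at unit speed for time $6/\epsilon$, replenishing them from the idle units at the inlets. Mass that reaches an outlet stops there. The labeled measure on the interior of each side does not change. The net effect is that each inlet loses its idle unit and each outlet gains one unit.

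**Phase 5 (Undo):** Leave the new unit at each outlet idle. The remaining labeled measure is the same as the non-idle part at the end of Phase 3. Apply the time reversal of Phases 1 to 3 to it.

The total duration is
$$2(12k+6)+12(k+1)(k^2+1)\le84k^3.$$
Everything then rests until time $\Lambda$. This proves (a).

**Margin:** A side of type $\theta\ne\sigma$ lies in $\{z_\sigma=K\}$ or $\{z_\sigma=-K\}$, and all its mass has label $\mathrm{sign}(z_\sigma)$. Any $|\beta|\le K-3$ gives this mass margin 3. The two sides of type $\sigma$ evolve identically. On them, mass from the lower corner is negative and mass from the upper corner is positive. The two labels are separated by the following empty open interval of length 6:

- In Phase 1, it is $(\zeta_0,\zeta_1)$.
- At time $u$ of move $r$ in Phase 2, it is $(\zeta_{\ell_{r-1}},\zeta_{\ell_{r-1}+1})$ translated by $\xi_ru$.
- In Phases 3 and 4, it is $(\zeta_\ell,\zeta_{\ell+1})$, because $\ell\equiv\sigma$ gives $c_\ell=0$.

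Phase 5 uses the intervals of Phases 1 to 3 in reverse order. All these intervals lie in $[-K,K]$. Taking $\beta$ to be the midpoint proves (b).

**Degree:** In Phase 1, the unlabeled measure does not depend on $\xi$. At time $u$ of move $r$ in Phase 2, each side has changed it, relative to the end of Phase 1, by
$$q\epsilon\Big[\ell_{r-1}(\delta_K-\delta_{-K})+\xi_r\sum_{i=0}^k(\delta_{\zeta_i+u}-\delta_{\zeta_i})\Big].$$
This is linear in $\xi$. In Phase 3, each side adds
$$\epsilon\sum_{i=0}^kc_i\big(\mathrm{Unif}[\zeta_i,\zeta_i+u]-\delta_{\zeta_i}\big).$$
This is quadratic in $\xi$, since the indicator in $c_i$ depends only on $i$ and the side. By time $u$ of Phase 4, each inlet has lost mass $u\epsilon/6$ and each outlet has gained that mass, *whichever pair of sides carries the flow*. This change does not depend on $\xi$. Phase 5 repeats the earlier expressions plus a fixed signed measure. This proves (c). ∎

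The degree bound lets the pump keep its secret from a small sample.

**Lemma A.3.** *Given $\sigma$, let $\xi$ be uniform among the strings with parity $\sigma$. Fix times $u_1,\dots,u_r$ with $2r<k$. Given $\xi$, draw independent points from $\bar\nu^\xi_{u_1}/6,\dots,\bar\nu^\xi_{u_r}/6$. The joint law of these points does not depend on $\sigma$.*

*Proof.* By Lemma 3.4(c), the product measure is a polynomial in $\xi$ in which each monomial involves at most $2r<k$ bits. Under either parity, any $k-1$ bits are independent and uniform. So each monomial has the same expectation for both values of $\sigma$. ∎

### A.3 The lower bound

**Restatement of Theorem 3.2.** *$\mathcal M\ge c\min\{1,\Psi/\log^6(2N)\}$.*

We first turn motions into domains. We add a little noise so that the Monge form of the shift assumption also holds.

**Lemma A.4.** *Let $\nu$ be a compactly supported motion in $\mathbb R^d$ on $[0,\tau]$ with total mass 1. Suppose that at each time some $f\in\Theta$ separates it with margin $3/2$. Let $P_t$ be the law of $(X+U,Y)$, where $(X,Y)\sim\nu_{t\rho}$ and $U$ is independent and uniform on the centered ball of radius $1/2$. These induced domains satisfy separation, no label shift, and both forms of gradual shift. The noise increases the second moment by at most $1/4$.*

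*Proof.* The noise costs at most $1/2$ in margin. It has mean zero, so it adds at most $1/4$ to the second moment. Class masses are constant in a motion. Adding the same $U$ to both points of a coupling shows that the shift is at most $\rho$.

For compactly supported probability measures on $\mathbb R^d$, if the first is absolutely continuous then $W_\infty$ is attained by a transport map [16]. Redefining this map to be the identity on a null set makes its displacement at most $\rho$ everywhere. This gives the Monge form. ∎

In the arguments below we show the learner its examples before the noise is added. This can only help, since it could add the noise itself.

The next lemma assembles the pumps. From now on, fix
$$s=\lceil\log_2N\rceil+20,\qquad k=2s,\qquad K=3(k+1),\qquad\Lambda=100k^3.$$

**Lemma A.5.** *Suppose $\tau\ge4(k+1)\Lambda$, and let $m$ be an integer with $1\le m\le d-2$. Put $J=\lfloor\tau/(4\Lambda)\rfloor$ and $L=K\sqrt m$. There is a random motion on $[0,\tau]$ with the following properties.*

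*(i) Every realization satisfies the hypotheses of Lemma A.4.*

*(ii) In every realization and at every time, all mass has norm at most $\sqrt3L$. The mass with norm above $\sqrt{18}$ is at most $m\min\{\tau,\sqrt m\}/(N\Lambda)$.*

*(iii) On the induced domains, every algorithm has expected error at least*
$$\big(1-s^32^{-s}\big)\min\left\{\frac{mJ}{12N\Lambda},\ \frac{J}{2(J+2)}\right\}.$$

*Proof.* **Step 1 (Layout):** Write points as $(z,v)\in\mathbb R^2\times\mathbb R^m$, with any remaining coordinates equal to zero. *Station* $j$ is the square $Q\times\{Le_j\}$. The four *depots* are the points $((\pm3,\pm3),0)$. The corner $(z,Le_j)$ is joined by a straight segment to the depot $(3z/K,0)$. These segments have length at most $2L$. All points of the layout have norm at most $\sqrt{2K^2+L^2}\le\sqrt3L$.

Draw a single secret $\sigma$ uniformly from $\{1,2\}$. All mass outside a running pump has label $\mathrm{sign}(z_\sigma)$. A *run at scale $\alpha$* is the motion $\alpha\nu^\xi$ at a station. Given $\sigma$, each run uses an independent uniform string $\xi$ of parity $\sigma$. Set
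$$a=\min\left\{\frac1{12N\Lambda},\ \frac1{2m(J+2)}\right\}.$$

**Step 2 (Schedule):** Starting at time $\tau/4$, each station works through $1+k+J$ consecutive half-open slots of length $\Lambda$. Since $J\ge k+1$, they end by time $3\tau/4$. Initially each inlet has a working stock of $2a$, and the outlets are empty.

- *Seed slot.* Mass $2^{-k}a$ walks along a side from each inlet to the outlet with the same label. This takes time $2K\le\Lambda$.
- *Doubling slots.* For $i=0,\dots,k-1$, perform a run at scale $\alpha=2^{i-k}a$. Before this run, each outlet holds $\alpha$ and each inlet holds $2a-\alpha\ge2\alpha$, so the run is possible. After the last of these runs, each corner has stock $a$.
- *Main slots.* Repeat the following $J$ times. Add a fresh *load* of mass $a$ to the stock of each inlet, perform a run at scale $a$, and set aside a finished load of mass $a$ at each outlet.

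If $\tau<8L$, fresh loads wait at their inlets from time $0$, and finished loads stay at their outlets. If $\tau\ge8L$, loads wait at the corresponding depots instead. They then travel along the segments during the $2L\le\tau/4$ time units immediately before or after their run.

The mass used is $2ma(J+2)\le1$. Any remaining mass rests in equal parts at the depots $\pm((3,3),0)$. At time $0$, all mass is at inlets or their depots. Hence $P_0$ is the same in every realization.

**Step 3 (Separation):** At a given time, let $\beta_j$ be the threshold from Lemma 3.4(b) for station $j$, or $0$ if no pump is running there. Define
$$f(z,v)=\frac12\Big(z_\sigma-\frac1L\sum_{j=1}^m\beta_jv_j\Big).$$
Its weight vector has squared norm at most $\frac14(1+mK^2/L^2)=\frac12$, so $f\in\Theta$.

On station $j$, the model equals $(z_\sigma-\beta_j)/2$. This gives margin at least $3/2$ to the running pump, the seeds and all four corners. The margin at the depots is $3/2$. Since $f$ is affine, the margin is at least $3/2$ along each segment as well. This proves (i).

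**Step 4 (Mass far from the origin):** We claim that the mass away from the depots is at most $12am\min\{J,\sqrt m\}$. It is always at most $2ma(J+2)\le12amJ$. If $\tau<8L$, then $J\le2L/\Lambda\le\sqrt m$ and the claim follows.

Suppose instead that $\tau\ge8L$. Beyond the working stock of $4a$ per station, each main run keeps mass $2a$ away from the depots during an interval of length at most $4L+\Lambda$. The runs are $\Lambda$ apart, so at most $4L/\Lambda+2\le2\sqrt m+2$ of these intervals overlap at one station. The mass away from the depots is therefore at most
$$m\big(4a+2a(2\sqrt m+2)\big)\le12am^{3/2}.$$
This proves the claim. The depots have norm $\sqrt{18}$, and we have $12a\le1/(N\Lambda)$ and $J\le\tau$. So (ii) follows.

**Step 5 (Hiding the secret):** At each time, the unlabeled distribution is a mixture of three kinds of component: the running pumps, the seeds during the seed slot, and everything else. The mixture weights are deterministic. The last component depends neither on $\sigma$ nor on the bit strings.

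Reveal to the learner which component produced each example. These assignments are independent of $\sigma$ and the strings. Call them *good* if no example comes from a seed and every run produces fewer than $s$ examples.

Fix good assignments. Given $\sigma$, the examples from different runs are independent of one another and of the remaining examples. By Lemma A.3, the law of the examples from each run does not depend on $\sigma$. Hence, given good assignments, the learner's output is independent of $\sigma$.

We now bound the probability that the assignments are not good. At most $n(\Lambda/\rho+1)\le2N\Lambda$ examples are drawn during a slot. A run at scale $\alpha\le a$ has mass $6\alpha$, so its number of examples is binomial with mean $\lambda\le12N\Lambda\alpha\le1$. This number is at least $s$ with probability at most $\lambda^s/s!\le\lambda/s!$.

The scales of all runs sum to at most $ma(J+1)\le1/2$. The seeds have total mass $2ma2^{-k}\le4^{-s}$. So the assignments fail to be good with probability at most
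$$\frac{6N\Lambda}{s!}+\frac{2N\Lambda}{4^s}\le\frac{8N\Lambda}{4^s}\le s^32^{-s}.$$
Here we used $s!\ge4^s$, $N\le2^{s-20}$ and $\Lambda=800s^3$.

**Step 6 (Error):** The target $P_T$ depends only on $\sigma$. At time $\tau$, the finished loads have total mass $2maJ$. Their positions are the same for both values of $\sigma$, and their labels are opposite. So for any classifier, the errors on the two possible targets sum to at least $2maJ$. Given good assignments, the expected error is therefore at least $maJ$. Substituting the value of $a$ proves (iii). ∎

When the path is too short to start the pumps, a single unobserved move is enough.

**Lemma A.6.** *$\mathcal M\ge c\min\{d,B\sqrt N,N\}/N$.*

*Proof.* Let
$$m=\big\lfloor\min\{d-1,\ B\sqrt N/3,\ N\}\big\rfloor\ge1,\qquad L=3\sqrt m,\qquad a=\frac1{28N}.$$
Work in $\mathbb R\times\mathbb R^m$. For each $j\le m$ and $y\in\{-1,1\}$, place mass $a$ with label $y$ at $(6y,Le_j)$. Split the remaining mass equally between the points $(3y,0)$, with label $y$.

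Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. During the last 6 time units, the mass of pair $j$ with label $\sigma_j$ walks to $(0,Le_j)$. The model
$$f(z,v)=\frac12\Big(z+\frac3L\sum_j\sigma_jv_j\Big)$$
lies in $\Theta$ and has margin at least $3/2$ throughout. By Lemma A.4, the induced domains satisfy the first three assumptions. Their second moment is at most
$$9+2ma(36+9m)+\frac14\le9.25+\frac{90m^2}{28N}\le9.25+\frac{10}{28}B^2\le B^2.$$

At most $7N$ examples are drawn during the last 6 time units. With probability at least $1-14Na=1/2$, none of them comes from pair $j$. This event is independent of the signs, and on it the data is independent of $\sigma_j$. The mass that walked therefore contributes at least $a/4$ to the expected error. Summing over $j$ gives $\mathcal M\ge m/(112N)$. Finally, $m\ge\frac16\min\{d,B\sqrt N,N\}$. ∎

*Proof of Theorem 3.2.* First suppose $\tau<4(k+1)\Lambda$, so that $\tau\le C\log^4(2N)$. Since $D\le B\sqrt N$, Lemma A.6 gives $\mathcal M\ge c\min\{1,\Psi/\tau\}$, which suffices.

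Otherwise, apply Lemma A.5 with
$$m=\lfloor\min\{d-2,D\}\rfloor\ge\tfrac16\min\{d,D\}.$$
The inequality $m\le D$ says exactly that $m^2\min\{\tau,\sqrt m\}\le B^2N$. Also $3K^2\le\Lambda/4$, because $k\ge40$. By part (ii) and Lemma A.4, every induced domain has second moment at most
$$18+3K^2m\cdot\frac{m\min\{\tau,\sqrt m\}}{N\Lambda}+\frac14\le18.25+\frac{B^2}{4}\le B^2.$$
So all four assumptions hold in every realization.

We have $s^32^{-s}\le0.01$, $J\ge41$ and $J\ge\tau/(8\Lambda)$. Part (iii) then gives
$$\mathcal M\ge0.99\min\left\{\frac{\Psi}{576\Lambda^2},\ \frac{41}{86}\right\}.$$
Since $\Lambda^2\le C\log^6(2N)$, the theorem follows. ∎

### A.4 The threshold

*Proof of Corollary 3.3 and Proposition 3.5.* The corollary is the case $p=2$ of the proposition. Here $\tau=\Theta(T)$ and $N=\Theta(T^\kappa)$, and implied constants may depend on $p$, $\kappa$, $B$ and $\rho$.

Suppose $\kappa>(p+3)/(p+1)$. Apply Lemma A.2 with $L=N^{1/(p+3)}$, using $P_t(\|X\|>L/2)\le(2B/L)^p$. The expected error is
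$$O\Big(\tau N^{-\frac{p+1}{p+3}}\log N+N^{-\frac p{p+3}}\Big),$$
which tends to zero.

Suppose $\kappa<(p+3)/(p+1)$. We can then choose $\gamma$ with
$$\max\{0,\kappa-1\}<\gamma<\frac{2\kappa}{p+3}.$$
Note that $\gamma<2/(p+1)\le1$. For large $T$, Lemma A.5 therefore applies with $m=\lfloor T^\gamma\rfloor$.

By part (ii), after the noise is added, all but mass $m^{3/2}/N$ has norm at most $\sqrt{18}+1/2<4.75$. The rest has norm at most $2K\sqrt m$. Since $K=O(\log T)$ and $\gamma(p+3)/2<\kappa$,
$$\mathbb E_{P_t}\|X\|^p\le4.75^p+\frac{(2K)^pm^{(p+3)/2}}{N}=4.75^p+o(1).$$
This is at most $B^p$ for large $T$.

Since $\gamma+1>\kappa$, we have $mJ/(N\Lambda)\to\infty$. Also $J\to\infty$ and $s\to\infty$. Part (iii) gives $\liminf\mathcal M\ge1/2$. Predicting a uniformly random constant label has expected error $1/2$, so $\mathcal M\to1/2$. ∎
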